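\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cw}{cw}
\DeclareMathOperator{\dv}{div}

\title{Tensor-Train Ranks of Gibbs Densities after Linear Pre-processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Yang, Khoo and Wang rotate data by principal component analysis (PCA) in order to lower the rank of their tensor-train density estimator. We determine how much any linear pre-processing can achieve for a class of pairwise Gibbs densities on $\R^d$. The single-site potential is regular, confining, non-quadratic and of at most quartic growth, and the couplings on a graph of bounded degree are bounded above and below. At fixed $L_1$ or relative $L_2$ accuracy, the smallest rank over all invertible linear maps is exponential in the cutwidth of the graph, up to a factor polynomial in $d$. For the two-dimensional Ginzburg--Landau model at any fixed temperature and lattice spacing, it is $e^{\Theta(\sqrt d)}$. PCA coordinates require rank $e^{\Theta(d)}$ for this model, and also for the Ginzburg--Landau chain, where the original coordinates need only $O(\log^2d)$.
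\end{abstract}

\section{Introduction}
A tensor-train (TT) density estimator represents an unknown density $p^*$ on $\R^d$ by a product of $d$ matrix-valued functions of one variable. The convolution--deconvolution method of \citet{PYKW} fits such a product to $N$ samples at a cost linear in $d$ and $N$, provided that the size of the matrices, called the rank, stays bounded. The rank depends on the coordinates. To treat general distributions, Section~7 of that paper first passes to the principal components of the data, with the expectation that decorrelated variables often have a more compact TT representation. This step is then applied to the Ginzburg--Landau (G-L) model on a square lattice.

For a Gaussian density the expectation is correct, since exact PCA gives rank one. We ask how much of this gain survives for non-Gaussian lattice models, and whether a better linear map could carry the linear cost of the method beyond one-dimensional interactions.

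\subsection{Our Contributions}
We consider densities $p^*\propto e^{-V}$ on $\R^d$ with
\begin{equation}\label{eq:model}
V(x)=\sum_{i=1}^dU(x_i)+\tfrac12x^TAx+b^Tx .
\end{equation}
The absolute row sums of $A$ and the entries of $b$ are bounded independently of $d$. The potential $U$ is confining and of at most quartic growth, and $U''$ is non-constant with a limit at $+\infty$ (Assumption~\ref{as:model}). We assume no convexity and no decay of correlations, so G-L models are covered at every temperature.

Theorem~\ref{thm:width} bounds the rank in \emph{every} linear coordinate system from below, exponentially in a weighted cutwidth of the interaction graph. When the nonzero couplings are bounded below, a permutation of the variables matches this bound, up to the constant in the exponent and a factor polynomial in $d$. Theorem~\ref{thm:pca} shows that on large ferromagnetic lattices PCA forces rank $e^{\Theta(d)}$, the largest order that any rotation can require. It also shows that a TT probability density of much smaller rank has Wasserstein error of order at least $\sqrt d$, however many components are retained. Table~\ref{tab} lists the consequences for G-L models.

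\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Model & Original coordinates & Best linear map & PCA coordinates\\ \hline
1D G-L & $O(\log^2d)$ & $O(\log^2d)$ & $e^{\Theta(d)}$\\ \hline
2D G-L & $e^{\Theta(\sqrt d)}$ & $e^{\Theta(\sqrt d)}$ & $e^{\Theta(d)}$\\ \hline
\end{tabular}
\caption{TT rank needed for a fixed $L_1$ or relative $L_2$ error $\eps\in(0,1)$, at fixed temperature and lattice spacing. For sample PCA, the last column holds with probability $1-O(d/N)$.}
\label{tab}
\end{table}

The $L_1$ and $L_2$ lower bounds allow arbitrary measurable cores of either sign. They therefore apply to every choice of mean-field density, basis, damping parameter and compression algorithm in \citet{PYKW}, and more samples do not remove them.

\subsection{Main idea}
A bond of a tensor train in linear coordinates corresponds to a splitting $\R^d=E\oplus F$. Draw two independent samples from $p^*$ and exchange their $F$-components. If the bond has low rank, then the laws of the pair before and after the exchange have a substantial overlap.

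We show that a substantial overlap has two consequences. First, $E$ and $F$ are close to complementary coordinate subspaces, because a splitting pays for each non-Gaussian site that it divides. Second, few couplings join the two sets of coordinates. The estimate (Theorem~\ref{thm:split}) is linear in both quantities and has no additive error. This precision is needed for the square lattice, where the effect to be detected has size $\sqrt d$ in a system of size $d$.

\subsection{Related work}
\quad\textbf{Tensor ranks of densities.} TT estimators for Markov models were studied by \citet{Hur}. \citet{Rohrbach} give upper bounds on the ranks of Gaussian densities in terms of the precision matrix. The device of approximating $\sqrt{p^*}$ and squaring is taken from \citet{CuiDolgov}. In fixed lattice coordinates, the growth of entanglement with the boundary of a cut is the familiar area law; see \citet{Cramer} for two-sided bounds in harmonic lattices. Those models become products in their normal modes, so an area law alone says nothing about other linear coordinates.

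\textbf{Changing coordinates to lower the rank.} \citet{DV} pose the problem of minimizing the TT rank over invertible linear maps and give a descent method for a relaxation. Theorem~\ref{thm:width} estimates the optimal value of the largest rank for the densities \eqref{eq:model}. Related proposals are orbital optimization \citep{Krumnow}, wavelet coordinates for lattice densities \citep{TangYing}, and charts adapted to level sets \citep{TranTruong}. We know of no earlier rank lower bound for these lattice densities that holds over all linear maps.

\textbf{Independence of linear forms.} The Darmois--Skitovich theorem says that two independent linear forms in independent variables cannot share a non-Gaussian variable. See \citet{Cuesta} for stability results and \citet{Courtade} for related characterizations. The first step in the proof of Theorem~\ref{thm:split} rests on the same principle. Here the variables interact, possibly with long-range order, and the cost of the interaction must also be recovered. \citet{BMZ} bound mutual information from above by mixed derivatives of the log-density. Their bound shows that Theorem~\ref{thm:split} is sharp for orthogonal splittings of strongly log-concave models (Remark~\ref{rem:sharp}). Other tools are credited where they are used.

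\subsection{Organization}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:approach} describes the approach and illustrates it on a quartic potential. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:def} sets up the central proof, Appendix~\ref{app:main} proves the theorems, and Appendix~\ref{app:useful} contains the supporting lemmas.

\subsection{Tensor notations and conventions}\label{sec:notation}
Let $d\geqslant2$ and $[d]=\{1,\dots,d\}$. A function $f$ is a \emph{tensor train of rank at most $r$} if $f(x)=G_1(x_1)\cdots G_d(x_d)$ for measurable real matrix-valued cores with at most $r$ rows and columns. For an invertible matrix $Q$, an index $\ell\in\{1,2\}$ and $\eps\in(0,1)$, define
\[
r_\ell(Q,\eps)=\min\big\{r:\ \|p^*-f(Q^T\cdot)\|_{L_\ell}\leqslant\eps\|p^*\|_{L_\ell}\text{ for some tensor train $f$ of rank at most $r$}\big\}.
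\]
For $I\subset[d]$, let $\Pi_I$ be the projection onto the coordinates in $I$. Put
\[
\cut(I)=\sum_{i\in I,\,j\notin I}A_{ij}^2,\qquad
\cw(A)=\min_{(i_1,\dots,i_d)}\ \max_k\ \cut(\{i_1,\dots,i_k\}),
\]
where the minimum is over orderings of $[d]$. The \emph{interaction graph} joins $i\ne j$ when $A_{ij}\neq0$. Its \emph{cutwidth} $w$ is defined in the same way, with each edge counted as $1$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The symbols $\mathcal H$, $\mathcal I$, $\KL$ and $\mathcal W_2$ denote differential entropy, mutual information, relative entropy and quadratic Wasserstein distance.

\section{Main approach}\label{sec:approach}
Let $\R^d=E\oplus F$ be a splitting into nonzero subspaces, not necessarily orthogonal. Normalize the Lebesgue measures on $E$ and $F$ so that $\dd x=\dd y\,\dd z$ for $x=y+z$. For a probability density $p$, let $\sigma_1\geqslant\sigma_2\geqslant\cdots$ be the singular values of the kernel $\sqrt{p(y+z)}$ on $E\times F$. They satisfy $\sum_j\sigma_j^2=1$. The \emph{entropy of the splitting} is
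\[
S_p(E,F)=-\log\sum_j\sigma_j^4 ,
\]
the second R\'enyi entanglement entropy of $\sqrt p$. The lower bounds are obtained in three steps.
\begin{enumerate}
\item \textbf{From rank to entropy.} The $k$-th bond in the coordinates $Q^Tx$ corresponds to
\[
E_k=\{x:(Q^Tx)_j=0\text{ for }j>k\},\qquad F_k=\{x:(Q^Tx)_j=0\text{ for }j\leqslant k\}.
\]
With $p_1=p^*$ and $p_2=(p^*)^2/\|p^*\|_{L_2}^2$, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:rank}
r_\ell(Q,\eps)\geqslant\tfrac12(1-\eps)^2\exp\Big(\tfrac12\max_{0<k<d}S_{p_\ell}(E_k,F_k)\Big).
\end{equation}
\item \textbf{From entropy to a set of sites.} A splitting of small entropy is close to a partition of the sites with a small cut.
\item \textbf{Comparing the bonds.} For general $Q$, the partitions of successive bonds are converted into one ordering of small cutwidth. For PCA, a free-energy argument finds a bond that is far from every partition.
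\end{enumerate}

\subsection{Motivation: quartic example}
Write two samples as $u+y+z$ and $u-y-z$, with $u\in\R^d$, $y\in E$ and $z\in F$. Exchanging their $F$-components reverses the sign of $z$. For $U(s)=s^4$, the total energy before the exchange minus the total energy after it is
\[
T=4y^TAz+48\sum_iu_i^2y_iz_i+16\sum_iy_iz_i(y_i^2+z_i^2).
\]
The entropy turns out to be a weighted integral of variances of $T$. The midpoint $u$ ranges over all of $\R^d$, whatever the splitting is, and its $i$-th coordinate contributes a variance of order $y_i^2z_i^2$. This contribution is small only if site $i$ lies almost entirely on one side. For quadratic $U$, the variable $u$ does not appear in $T$, which is why Gaussian densities can be rotated freely.

\section{Theoretical results}\label{sec:theory}
\begin{assumption}\label{as:model}
The density is $p^*=Z^{-1}e^{-V}$ on $\R^d$, with $V$ as in \eqref{eq:model}. The matrix $A$ is symmetric, and $\sum_j|A_{ij}|\leqslant J$ and $|b_i|\leqslant J$ for all $i$, where $J>0$. The function $U$ is $C^2$, and for some $q\in[2,4]$ and $\kappa,L>0$,
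\[
|U''(s)|\leqslant L(1+|s|^{q-2}),\qquad sU'(s)\geqslant Js^2+\kappa|s|^q-L\qquad(s\in\R).
\]
Finally, $U''$ is not constant and has a limit, possibly infinite, as $s\to+\infty$.
\end{assumption}
A quartic polynomial with positive leading coefficient qualifies for every $J$. The density $p_2$ satisfies the same assumption with $2U$ and $2J$. The letters $c,C$ denote positive constants that depend only on $U$ and $J$ and may change between occurrences.

\begin{theorem}\label{thm:width}
Suppose Assumption~\ref{as:model} holds, and let $\ell\in\{1,2\}$ and $\eps\in(0,1)$. Every invertible matrix $Q$ satisfies
\[
r_\ell(Q,\eps)\geqslant c(1-\eps)^2e^{c\,\cw(A)} .
\]
If $Q$ is the permutation matrix of an ordering of cutwidth $w$, then with $n=\lceil C(w+\log(d/\eps))\rceil$,
\[
r_\ell(Q,\eps)\leqslant\binom{n+w}{w}^2\leqslant(d/\eps)^Ce^{Cw}.
\]
\end{theorem}
If $|A_{ij}|\geqslant a$ on all edges, then $\cw(A)\geqslant a^2w$, so the two exponents have the same order. The lower bound holds for all $Q$ at once and hence covers maps chosen from the data.

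The next result concerns PCA on lattices.

\begin{assumption}\label{as:lattice}
Assumption~\ref{as:model} holds, the sites form the grid $\{1,\dots,m\}^D$ with $d=m^D$, and $A=-\gamma M$, where $\gamma>0$ and $M$ is the adjacency matrix of the grid. The vector $b$ vanishes except at boundary sites. Constants may now also depend on $D$ and $\gamma$.
\end{assumption}

\begin{theorem}\label{thm:pca}
Suppose Assumption~\ref{as:lattice} holds and $m\geqslant C$. Let $Q$ be an orthogonal matrix of eigenvectors of the sample covariance of $N$ independent samples from $p^*$, sorted by nonincreasing eigenvalue. With probability at least $1-Cd/N$, the following statements hold.
\begin{enumerate}
\item[(a)] For $\ell\in\{1,2\}$ and all $\eps\in(0,1)$,
\[
\tfrac12(1-\eps)^2e^{cd}\leqslant r_\ell(Q,\eps)\leqslant(2/\eps)^{Cd}.
\]
\item[(b)] Let $1\leqslant d'\leqslant d$. Suppose the first $d'$ coordinates of $Q^T\tilde X$ have a probability density that is a tensor train of rank at most $e^{cd}$. Suppose the remaining coordinates are independent of these and of each other, for example constant. Then the law $\tilde p$ of $\tilde X$ satisfies $\mathcal W_2^2(\tilde p,p^*)\geqslant cd$.
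\end{enumerate}
Both statements hold surely if the exact covariance is used. The upper bound in (a) holds for every orthogonal matrix.
\end{theorem}

The G-L model has density
\begin{equation}\label{eq:GL}
p^*(x)\propto\exp\bigg(-\frac{\beta\lambda}{2h^2}\sum_{i\sim j}(x_i-x_j)^2-\frac{\beta}{4\lambda}\sum_i(1-x_i^2)^2\bigg).
\end{equation}
The first sum runs over the lattice edges, including those that lead to fixed boundary values in $[-1,1]$. This density satisfies Assumption~\ref{as:lattice} with $\gamma=\beta\lambda/h^2$, $J=2D\gamma$ and $U(s)=D\gamma s^2+\frac\beta{4\lambda}(1-s^2)^2$. Both boundary conditions used by \citet{PYKW} are included. Theorem~\ref{thm:pca} gives the last column of Table~\ref{tab}, and the next corollary gives the others.

\begin{corollary}\label{cor:GL}
Fix $\beta,\lambda,h>0$ in \eqref{eq:GL} and list the sites lexicographically. If $D=1$, then $r_\ell(\Id,\eps)\leqslant C\log^2(d/\eps)$. If $D=2$, then
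\[
c(1-\eps)^2e^{c\sqrt d}\leqslant\min_{Q\text{ invertible}}r_\ell(Q,\eps)\leqslant r_\ell(\Id,\eps)\leqslant\eps^{-C}e^{C\sqrt d}.
\]
The lower bound also holds for the largest rank of a hierarchical Tucker representation on any binary tree.
\end{corollary}

All the lower bounds rest on the following estimate.

\begin{theorem}\label{thm:split}
Suppose Assumption~\ref{as:model} holds. Let $\R^d=E\oplus F$, and let $P$ and $R$ be the orthogonal projections onto $E$ and $F$. There is a set $I\subset[d]$ such that
\begin{equation}\label{eq:split}
\|P-\Pi_I\|_F^2+\|R-\Pi_{I^c}\|_F^2+\cut(I)\leqslant C\,S_{p^*}(E,F).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:sharp}
Suppose $F=E^\perp$ and $H:=\nabla^2V\succeq\kappa_0\Id$ with $\kappa_0>0$. For $X\sim p^*$, Proposition~4 of \citet{BMZ} gives $\mathcal I(PX;RX)\leqslant\kappa_0^{-2}\E\|PHR\|_F^2$. For every $I$,
\[
\|PHR\|_F\leqslant\|(P-\Pi_I)H\|_F+\|H(R-\Pi_{I^c})\|_F+\sqrt{\cut(I)}.
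\]
Lemmas~\ref{lem:rank} and~\ref{lem:moment} give $S_{p^*}\leqslant2\mathcal I(PX;RX)$ and $\E H^2\preceq C\Id$. In this case, therefore, the minimum over $I$ of the left side of \eqref{eq:split} is comparable to $S_{p^*}(E,F)$, with constants that also depend on $\kappa_0$.
\end{remark}

\begin{remark}
Our results concern $\R^d$ with fixed $h$, and the constants are not explicit. The experiments of \citet{PYKW} truncate to a box and set $h=1/(m+1)$. We make no claim about that continuum scaling or about the error at a particular $d$. Their 2D experiment is scored by a second-moment error, which cannot detect the obstruction in Theorem~\ref{thm:pca}. Indeed, the product of the marginals in exact PCA coordinates has rank one and reproduces the mean and covariance of $p^*$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
Under Assumption~\ref{as:model}, with couplings bounded below and fixed accuracy, a linear change of variables can give polynomial TT rank exactly when the interaction graph has cutwidth $O(\log d)$. In that case a permutation already suffices. For G-L models at fixed spacing, the linear cost of the estimator of \citet{PYKW} cannot be extended to the square lattice by any linear pre-processing if $L_1$ or relative $L_2$ accuracy is required, and PCA raises the rank to $e^{\Theta(d)}$. The bounds do not apply to general nonlinear transformations or to tensor networks with loops.

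\begin{thebibliography}{99}\small
\bibitem[Baptista et~al.(2022)]{BMZ} R.~Baptista, Y.~Marzouk and O.~Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670, 2022.
\bibitem[Bauerschmidt and Bodineau(2019)]{BB} R.~Bauerschmidt and T.~Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
\bibitem[Bienstock and Seymour(1991)]{BS} D.~Bienstock and P.~Seymour. Monotonicity in graph searching. \emph{J. Algorithms} 12, 1991.
\bibitem[Courtade(2024)]{Courtade} T.~A. Courtade. Rigid characterizations of probability measures through independence, with applications. arXiv:2403.06615, 2024.
\bibitem[Cramer et~al.(2006)]{Cramer} M.~Cramer, J.~Eisert, M.~B. Plenio and J.~Dreissig. Entanglement-area law for general bosonic harmonic lattice systems. \emph{Phys. Rev. A} 73, 2006.
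\bibitem[Cuesta(2019)]{Cuesta} J.~Cuesta. A stable quantum Darmois--Skitovich theorem. arXiv:1902.05298, 2019.
\bibitem[Cui and Dolgov(2022)]{CuiDolgov} T.~Cui and S.~Dolgov. Deep composition of tensor-trains using squared inverse Rosenblatt transports. \emph{Found. Comput. Math.} 22, 2022.
\bibitem[Dektor and Venturi(2022)]{DV} A.~Dektor and D.~Venturi. Tensor rank reduction via coordinate flows. arXiv:2207.11955, 2022.
\bibitem[Eldan(2020)]{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 2020.
\bibitem[Hastings et~al.(2010)]{Hastings} M.~B. Hastings, I.~Gonz\'alez, A.~B. Kallin and R.~G. Melko. Measuring R\'enyi entanglement entropy in quantum Monte Carlo simulations. \emph{Phys. Rev. Lett.} 104, 2010.
\bibitem[Hur et~al.(2023)]{Hur} Y.~Hur, J.~G. Hoskins, M.~Lindsey, E.~M. Stoudenmire and Y.~Khoo. Generative modeling via tensor train sketching. \emph{Appl. Comput. Harmon. Anal.} 67, 2023.
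\bibitem[Krumnow et~al.(2016)]{Krumnow} C.~Krumnow, L.~Veis, \"O.~Legeza and J.~Eisert. Fermionic orbital optimization in tensor network states. \emph{Phys. Rev. Lett.} 117, 2016.
\bibitem[Oseledets(2011)]{Oseledets} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem[Peng et~al.(2024)]{PYKW} Y.~Peng, S.~Yang, Y.~Khoo and D.~Wang. Tensor density estimator by convolution-deconvolution. arXiv:2412.18964, 2024.
\bibitem[Polyanskiy and Wu(2016)]{PW} Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem[Rohrbach et~al.(2022)]{Rohrbach} P.~B. Rohrbach, S.~Dolgov, L.~Grasedyck and R.~Scheichl. Rank bounds for approximating Gaussian densities in the tensor-train format. \emph{SIAM/ASA J. Uncertain. Quantif.} 10, 2022.
\bibitem[Ruelle(1976)]{Ruelle} D.~Ruelle. Probability estimates for continuous spin systems. \emph{Comm. Math. Phys.} 50, 1976.
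\bibitem[Tang and Ying(2025)]{TangYing} X.~Tang and L.~Ying. Wavelet-based density sketching with functional hierarchical tensor. Preprint, 2025.
\bibitem[Tran and Truong(2026)]{TranTruong} H.~Tran and D.~P. Truong. The coordinate dependence of numerical rank: charts adapted to level sets. arXiv:2611.28998, 2026.
\end{thebibliography}

\appendix
\section{Definitions and notations for the proof of Theorem~\ref{thm:split}}\label{app:def}
Assumption~\ref{as:model} implies $\|A\|_{\rm op}\leqslant J$ and $V(x)\geqslant c|x|^2-Cd$. Moreover, $V$ and its first two derivatives grow at most polynomially. These facts justify the differentiations and integrations by parts below. Write $S=S_{p^*}(E,F)$.

\paragraph{Replicas.} We use the swap representation of the R\'enyi entropy \citep[see][]{Hastings}:
\[
e^{-S}=\int\prod_{j,k\in\{1,2\}}\sqrt{p^*(y^j+z^k)}\ \dd y^1\dd y^2\dd z^1\dd z^2 .
\]
Substitute $u=\frac12(y^1+y^2+z^1+z^2)$, $y=\frac12(y^1-y^2)$ and $z=\frac12(z^1-z^2)$. Equip $\Omega=\R^d\times E\times F$ with the image of Lebesgue measure. For $\tau\in\{\pm1\}^2$, put $x^\tau=u+\tau_1y+\tau_2z$. Then
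\[
\pi_0=p^*(x^{++})p^*(x^{--}),\qquad\pi_1=p^*(x^{+-})p^*(x^{-+})
\]
are probability densities on $\Omega$, and $e^{-S}=\int\sqrt{\pi_0\pi_1}$. Define
\[
T=\log\frac{\pi_1}{\pi_0}=\sum_\tau\tau_1\tau_2V(x^\tau).
\]

\paragraph{Interpolation.} Let $\Lambda(t)=-\log\int\pi_0^{1-t}\pi_1^t$ and $\nu_t=e^{\Lambda(t)}\pi_0^{1-t}\pi_1^t$. We have $\Lambda(0)=\Lambda(1)=0$, $\Lambda(1/2)=S$ and $\Lambda''(t)=-\Var_{\nu_t}T$. Hence
\[
S=\frac12\int_0^1\min(t,1-t)\Var_{\nu_t}T\,\dd t .
\]
We may therefore fix $t\in[1/4,3/4]$ such that $\nu=\nu_t$ satisfies
\begin{equation}\label{eq:var}
\Var_\nu T\leqslant16S .
\end{equation}
By concavity, $(1-t)\KL(\nu\|\pi_0)+t\KL(\nu\|\pi_1)=\Lambda(t)\leqslant2S$. Each $x^\tau$ has law $p^*$ under either $\pi_0$ or $\pi_1$. Its law under $\nu$ thus has relative entropy at most $8S$ with respect to $p^*$. Until the end of Appendix~\ref{app:split}, expectations are taken under $\nu$.

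\paragraph{Moments.} Put $\mu_i=1+\sum_\tau\E|x_i^\tau|^q$. The variational inequality for relative entropy and Lemma~\ref{lem:moment}(a) give
\[
\sum_{i\in I}\mu_i\leqslant C_0|I|+CS\qquad\text{for every }I\subset[d],
\]
with a constant $C_0$. Let $\chi_i=(\mu_i-C_0)_+$. Taking $I=\{i:\mu_i>C_0\}$ yields
\begin{equation}\label{eq:excess}
\mu_i\leqslant C_0+\chi_i,\qquad\sum_i\chi_i\leqslant CS .
\end{equation}
Also $\E(u_i^2+y_i^2+z_i^2)=\frac14\sum_\tau\E(x_i^\tau)^2\leqslant\mu_i$.

\paragraph{Hessians.} We have $\nu\propto e^{-W}$ with $W=\sum_\tau t_\tau V(x^\tau)$, where $t_\tau=1-t$ if $\tau_1=\tau_2$ and $t_\tau=t$ otherwise. These formulas define $W$ and $T$ on all of $(\R^d)^3$, and derivatives refer to this extension. We integrate by parts only along $\Omega$.

Put $\omega_i=2J+\sum_\tau|U''(x_i^\tau)|$. Each of the blocks $W_{yy}=W_{zz}$ and $W_{zy}$ is the sum of a multiple of $A$, with coefficient in $[-2,2]$, and a diagonal matrix whose $i$-th entry has modulus at most $\omega_i-2J$. Consequently, for $v\in\R^d$,
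\begin{equation}\label{eq:hess}
v^TW_{yy}v\leqslant\sum_j\omega_jv_j^2,\qquad|W_{zy}v|^2\leqslant2\sum_j\omega_j^2v_j^2,\qquad\E\omega_j^2\leqslant C\mu_j .
\end{equation}
The last inequality uses $2(q-2)\leqslant q$.

\section{Proof of the main theorems}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:split}}\label{app:split}
\begin{proof}
Step~1 shows that few sites are divided by the splitting. Step~2 constructs $I$, and Step~3 bounds its cut.

\medskip\noindent\textbf{Step 1.} We prove
\begin{equation}\label{eq:overlap}
\sum_iP_{ii}R_{ii}\leqslant CS .
\end{equation}
Call $i$ \emph{good} if $P_{ii}R_{ii}>0$ and
\[
\chi_i+\sum_j|A_{ij}|\chi_j\leqslant1,\qquad\sum_jP_{ij}^2\chi_j\leqslant P_{ii},\qquad\sum_jR_{ij}^2\chi_j\leqslant R_{ii}.
\]
Since $P_{ii},R_{ii}\in[0,1]$, every other index satisfies
\[
P_{ii}R_{ii}\leqslant\chi_i+\sum_j(|A_{ij}|+P_{ij}^2+R_{ij}^2)\chi_j .
\]
By \eqref{eq:excess}, those indices contribute at most $(J+3)\sum_j\chi_j\leqslant CS$ to \eqref{eq:overlap}. It remains to treat the good indices.

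\medskip\noindent\textbf{Step 1A.} We decouple the coordinates of $u$ by a Hubbard--Stratonovich field \citep[as in][]{BB}. Let $K=2(J+1)\Id-2A\succ0$ and $\xi=Ku+K^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. Since $t_\tau=t_{-\tau}$ and $\sum_\tau t_\tau=2$, the terms of $W$ that involve $u$ are
\[
u^TAu+2b^Tu+\sum_i\sum_\tau t_\tau U(x_i^\tau).
\]
Conditioning on $\xi$ adds $\frac12u^TKu-\xi^Tu$. Given $(\xi,y,z)$, the $u_i$ are therefore independent, with densities proportional to
\begin{equation}\label{eq:conditional}
\exp\Big(-(J+1)s^2+(\xi_i-2b_i)s-\sum_\tau t_\tau U(s+\tau_1y_i+\tau_2z_i)\Big).
\end{equation}
For $a\in\R$, define the averaging operator $\mathcal A_af(s)=\frac12\int_{-1}^1f(s+as')\,\dd s'$. The fundamental theorem of calculus gives
\[
T=4y^TAz+4\sum_iy_iz_i\,(\mathcal A_{y_i}\mathcal A_{z_i}U'')(u_i).
\]
Let $\mathcal V_i$ be the variance of $\mathcal A_{y_i}\mathcal A_{z_i}U''$ under \eqref{eq:conditional}. Then
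\begin{equation}\label{eq:condvar}
\Var T\geqslant\E\Var(T\mid\xi,y,z)=16\sum_i\E[y_i^2z_i^2\mathcal V_i].
\end{equation}

\noindent\textbf{Step 1B.} The function $\mathcal A_a\mathcal A_{a'}U''$ is non-constant for all $a,a'$. Suppose that it equals a constant $k$. Then the limit of $U''$ at $+\infty$ is $k$. Each $\mathcal A_a$ preserves the space of continuous functions that vanish at $+\infty$. It is injective on this space, because $\mathcal A_0$ is the identity and, for $a\neq0$, the equation $\mathcal A_af=0$ makes $f$ periodic. Hence $U''\equiv k$, contrary to Assumption~\ref{as:model}.

It follows that $\mathcal V_i$ is a strictly positive function of $(t,\xi_i-2b_i,y_i,z_i)$. This function is determined by $U$ and $J$, and it is continuous by dominated convergence. It is thus bounded below by a positive constant on each fixed compact set.

\medskip\noindent\textbf{Step 1C.} Let $i$ be good. Then $\E y_i^2$ and $\E z_i^2$ are at most $C_0+1$, and
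\[
\E\xi_i^2\leqslant K_{ii}+\Big(\sum_j|K_{ij}|\Big)\sum_j|K_{ij}|\mu_j\leqslant C .
\]
Let $v\in E$ be the unit vector with entries $v_j=P_{ij}/\sqrt{P_{ii}}$, so that $v\cdot y=y_i/\sqrt{P_{ii}}$. Integration by parts and \eqref{eq:hess} give
\[
\E(v\cdot\nabla_yW)^2=\E\,v^TW_{yy}v\leqslant C\sum_jv_j^2\mu_j\leqslant C .
\]
For $\delta>0$, put $\phi(s)=\max(-\delta,\min(s,\delta))$. Another integration by parts yields
\[
\nu\big(|y_i|<\delta\sqrt{P_{ii}}\big)=\E\big[\phi(v\cdot y)\,v\cdot\nabla_yW\big]\leqslant C\delta .
\]
The same estimate holds for $z_i$ and $R_{ii}$. For suitable constants $\delta$ and $C_1$, the event
\[
|\xi_i|,|y_i|,|z_i|\leqslant C_1,\qquad y_i^2\geqslant\delta^2P_{ii},\qquad z_i^2\geqslant\delta^2R_{ii}
\]
therefore has probability at least $1/2$. On this event $\mathcal V_i\geqslant c$, by Step~1B. Thus $\E[y_i^2z_i^2\mathcal V_i]\geqslant cP_{ii}R_{ii}$. Together with \eqref{eq:var} and \eqref{eq:condvar}, this proves \eqref{eq:overlap}.

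\medskip\noindent\textbf{Step 2.} Let $I=\{i:P_{ii}\geqslant R_{ii}\}$. Since $\tr P+\tr R=d$, we have $\sum_i(1-P_{ii})(1-R_{ii})=\sum_iP_{ii}R_{ii}$. For $s,s'\in[0,1]$,
\[
2\big(ss'+(1-s)(1-s')\big)=1+(s+s'-1)^2-(s-s')^2\geqslant1-|s-s'|.
\]
Expanding the Frobenius norms now gives
\begin{equation}\label{eq:close}
\|P-\Pi_I\|_F^2+\|R-\Pi_{I^c}\|_F^2=\sum_i\big(1-|P_{ii}-R_{ii}|\big)\leqslant4\sum_iP_{ii}R_{ii}\leqslant CS .
\end{equation}

\noindent\textbf{Step 3.} Put $A_I=\Pi_IA\Pi_{I^c}$ and $a=\|A_I\|_F$, so that $a^2=\cut(I)$. Let $B=PA_IR$. Its columns lie in $E$ and its rows lie in $F$. Moreover $\|B\|_F\leqslant a$ and $\|B\|_{\rm op}\leqslant J$. We estimate $\E\langle B,T_{yz}\rangle$ from both sides, as in Bhattacharyya's second-order form of the Cram\'er--Rao inequality.

\medskip\noindent\textbf{Step 3A.} We have $T_{yz}=\sum_\tau\nabla^2V(x^\tau)$. Hence $\E T_{yz}-4A$ is diagonal, with $i$-th entry of modulus at most $C\sqrt{\mu_i}$. By \eqref{eq:excess}, we can write
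\[
\E T_{yz}=4A+\Delta+\Delta',
\]
with $\Delta,\Delta'$ diagonal, $\|\Delta\|_{\rm op}\leqslant C$ and $\|\Delta'\|_F^2\leqslant CS$. Since $\Pi_I(4A+\Delta)\Pi_{I^c}=4A_I$, the bound \eqref{eq:close} implies $\|P(4A+\Delta)R-4A_I\|_F\leqslant C\sqrt S$. Therefore
\begin{equation}\label{eq:below}
\E\langle B,T_{yz}\rangle=\langle A_I,P(4A+\Delta)R\rangle+\langle B,\Delta'\rangle\geqslant4a^2-Ca\sqrt S .
\end{equation}

\noindent\textbf{Step 3B.} Define the $E$-valued vector field $\Phi=B\nabla_zW$. Let $g=\Phi\cdot\nabla_yW-\dv_y\Phi$, with the divergence taken along $E$. Integrate by parts first in $z$, along the rows of $B$, and then in $y$. This gives
\begin{equation}\label{eq:ibp}
\E\langle B,T_{yz}\rangle=\E[\Phi\cdot\nabla_yT]=\E[Tg],\qquad\E g=0 .
\end{equation}
Apply Lemma~\ref{lem:div} on $E$ for fixed $(u,z)$, and then use \eqref{eq:hess}:
\[
\E g^2\leqslant\E\,\Phi^TW_{yy}\Phi+\E\|BW_{zy}\|_F^2\leqslant\sum_i\E[\omega_i\Phi_i^2]+C\sum_{i,j}B_{ij}^2\mu_j .
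\]
If $v\in F$ is the $i$-th row of $B$, then $\Phi_i=v\cdot\nabla_zW$. Integration by parts along $v$ gives
\[
\E\Phi_i^4=3\E[\Phi_i^2\,v^TW_{zz}v]\leqslant3\sum_jB_{ij}^2\E[\Phi_i^2\omega_j].
\]
By Cauchy--Schwarz, $(\E\Phi_i^4)^{1/2}\leqslant C\sum_jB_{ij}^2\sqrt{\mu_j}$, and so $\E[\omega_i\Phi_i^2]\leqslant C\sum_jB_{ij}^2\sqrt{\mu_i\mu_j}$. The rows and columns of $B$ have length at most $J$. Thus \eqref{eq:excess} yields
\begin{equation}\label{eq:g}
\E g^2\leqslant C\sum_{i,j}B_{ij}^2(\mu_i+\mu_j)\leqslant C(a^2+S).
\end{equation}
Combining \eqref{eq:var}, \eqref{eq:below}, \eqref{eq:ibp} and \eqref{eq:g}, we obtain
\[
4a^2\leqslant Ca\sqrt S+C\sqrt{S(a^2+S)} .
\]
Hence $a^2\leqslant CS$. With \eqref{eq:close}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}
\begin{proof}
\textbf{Step 1.} We prove the lower bound. Let $S^*=\max_kS_{p_\ell}(E_k,F_k)$, and let $P_k$ be the orthogonal projection onto $E_k$. Theorem~\ref{thm:split}, applied to $p_\ell$, gives sets $I_k$ with
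\[
\|P_k-\Pi_{I_k}\|_F^2+\cut(I_k)\leqslant CS^*\qquad(0\leqslant k\leqslant d),
\]
where we take $I_0=\emptyset$ and $I_d=[d]$. The spaces $E_k$ are nested, so $\|P_{k+1}-P_k\|_F=1$. Hence
\[
|I_k\triangle I_{k+1}|=\|\Pi_{I_k}-\Pi_{I_{k+1}}\|_F^2\leqslant C(S^*+1).
\]
Pass from $I_k$ to $I_{k+1}$ by changing one site at a time. Each change alters the cut by at most $J^2$. We obtain a walk from $\emptyset$ to $[d]$ along which every cut is at most $C(S^*+1)$. Lemma~\ref{lem:monotone} gives $\cw(A)\leqslant C(S^*+1)$, and \eqref{eq:rank} completes the argument.

\medskip\noindent\textbf{Step 2.} We prove the upper bound, first for $\ell=1$. Let $I$ be an initial segment of the ordering, and put $\Gamma(x)=\sum_{i\in I,j\notin I}A_{ij}x_ix_j$. This sum has at most $w$ nonzero terms, and $\sqrt{p^*}=f(x_I)g(x_{I^c})e^{-\Gamma/2}$ for some $f,g$. Replace the exponential by its Taylor polynomial of degree $n$. The result is a sum of at most $\binom{n+w}w$ products of a function of $x_I$ and a function of $x_{I^c}$.

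With $\eta$ as in Lemma~\ref{lem:moment}, the Taylor remainder is at most $(1+\eta)^{-n}e^{(1+\eta)|\Gamma|/2}$. By part (b) of that lemma, the squared $L_2$ error is at most
\[
(1+\eta)^{-2n}\,\E_{p^*}e^{\Gamma+(1+\eta)|\Gamma|}\leqslant(1+\eta)^{-2n}e^{Cw}\leqslant\frac{\eps^2}{16d}
\]
for the stated $n$.

We now use the TT-SVD theorem of \citet{Oseledets}, whose proof by successive orthogonal projections applies in $L_2$. It states that if the $k$-th unfolding of a function is within $\eps_k$ of rank $r$ for each $k$, then the function is within $(\sum_k\eps_k^2)^{1/2}$ of a tensor train of rank at most $r$. We obtain a tensor train $\psi$ of rank at most $\binom{n+w}w$ with $\|\sqrt{p^*}-\psi\|_{L_2}\leqslant\eps/4$. Taking Kronecker squares of the cores shows that $\psi^2$ has rank at most $\binom{n+w}w^2$. By Cauchy--Schwarz,
\[
\|p^*-\psi^2\|_{L_1}\leqslant\tfrac\eps4\big(2+\tfrac\eps4\big)\leqslant\eps .
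\]
For $\ell=2$, apply the same construction to $\sqrt{p_2}=p^*/\|p^*\|_{L_2}$ and omit the squaring. The last inequality of the theorem follows from $\binom{n+w}w\leqslant2^{n+w}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pca}}
\begin{proof}
Let $X\sim p^*$ have mean $\bar x$ and covariance $\Sigma$. Lemma~\ref{lem:moment}(a) gives $\E X_i^4\leqslant C$, and hence $\tr\Sigma\leqslant Cd$. At low temperature $\|\Sigma\|_{\rm op}$ need not be bounded. Steps~1 and~2 show that a small fraction of the principal directions cannot account for all the covariance between neighbors. Step~3 deduces that some principal subspace is far from every coordinate subspace.

\medskip\noindent\textbf{Step 1.} Let $I_0$ be the set of sites with even coordinate sum. All $Dd(1-1/m)$ edges cross it, so $\cut(I_0)\geqslant cd$. Let $S$ be the entropy of the coordinate splitting defined by $I_0$. Theorem~\ref{thm:split} gives a set $I$ with $2|I\triangle I_0|+\cut(I)\leqslant CS$. Since $\cut(I_0)\leqslant\cut(I)+J^2|I\triangle I_0|$, we get $S\geqslant cd$. By Lemma~\ref{lem:rank}(a), every probability density $\rho$ on $\R$ satisfies $\KL(\rho^{\otimes d}\|p^*)\geqslant c_1d$.

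Suppose $\rho$ is bounded, has Gaussian tails and has mean $\bar\rho$. Then
\[
\KL(\rho^{\otimes d}\|p^*)=\log Z-d\,\mathcal H(\rho)+d\int U\rho-\gamma Dd(1-1/m)\bar\rho^2+\bar\rho\sum_ib_i .
\]
Since $\sum_i|b_i|\leqslant Cd/m$, it follows that
\begin{equation}\label{eq:mf}
\mathcal H(\rho)-\int U\rho\leqslant\frac{\log Z}d-c_1-\gamma D\bar\rho^2+\frac Cm(1+\bar\rho^2).
\end{equation}

\noindent\textbf{Step 2.} We show that every orthogonal projection $P$ of rank $k\geqslant1$ satisfies
\begin{equation}\label{eq:bulk}
\langle M-2DP,\Sigma\rangle\geqslant cd-Ck\log(ed/k)-Cd/m .
\end{equation}
In the spirit of the decompositions of \citet{Eldan}, we condition on a noisy observation. Let $Y=P(X+\zeta)$, with $\zeta$ an independent standard Gaussian vector, and let $\hat X=\E[X\mid Y]$. The capacity bound for the Gaussian channel gives
\[
\mathcal I(X;Y)\leqslant\tfrac k2\log(1+\tr\Sigma/k)\leqslant Ck\log(ed/k).
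\]
Also $\E|P(X-\hat X)|^2\leqslant\E|PX-Y|^2=k$, so that
\begin{equation}\label{eq:hat}
\E|\hat X|^2\geqslant|\bar x|^2+\E|P(\hat X-\bar x)|^2\geqslant|\bar x|^2+\langle P,\Sigma\rangle-k .
\end{equation}
We have $\log Z=\mathcal H(X)-\E V(X)$ and $\mathcal H(X)\leqslant\mathcal I(X;Y)+\sum_i\mathcal H(X_i\mid Y)$. Apply \eqref{eq:mf} to the conditional law of $X_i$ given $Y$, take expectations and sum over $i$. The terms $\log Z$ cancel, and we obtain
\[
c_1d\leqslant\mathcal I(X;Y)-\gamma D\,\E|\hat X|^2+\frac\gamma2\big(\langle M,\Sigma\rangle+\bar x^TM\bar x\big)+\frac{Cd}m .
\]
Now \eqref{eq:hat} and $\|M\|_{\rm op}\leqslant2D$ give \eqref{eq:bulk}.

\medskip\noindent\textbf{Step 3.} Take $k=\lfloor\delta d\rfloor$, with $\delta$ a small constant and $m$ large, so that the right side of \eqref{eq:bulk} is at least $c_2d$. Let $\hat\Sigma$ be the sample covariance, normalized by $1/N$. The fourth-moment bound gives $\E\|\hat\Sigma-\Sigma\|_F^2\leqslant Cd^2/N$. With probability at least $1-Cd/N$, therefore,
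\begin{equation}\label{eq:event}
\|\hat\Sigma-\Sigma\|_F\leqslant c_2\sqrt d/(8D).
\end{equation}
From now on we use only \eqref{eq:event} and $\hat\Sigma\succeq0$, both of which also hold for $\hat\Sigma=\Sigma$.

Let $\hat\lambda_1\geqslant\dots\geqslant\hat\lambda_d$ be the eigenvalues of $\hat\Sigma$, and put $\hat\lambda_{d+1}=0$. Let $P_j$ be the projection onto the span $E_j$ of the first $j$ columns of $Q$. Since $\|M-2DP_k\|_F\leqslant4D\sqrt d$, the bounds \eqref{eq:bulk} and \eqref{eq:event} give $\langle M-2DP_k,\hat\Sigma\rangle\geqslant c_2d/2$. The matrix $P_k\hat\Sigma$ is positive semidefinite, so $\langle M,P_k\hat\Sigma\rangle\leqslant2D\langle P_k,\hat\Sigma\rangle$. Summation by parts yields
\[
\frac{c_2d}2\leqslant\langle M,\hat\Sigma-P_k\hat\Sigma\rangle
=\Big\langle M,\,-\hat\lambda_{k+1}P_k+\sum_{j>k}(\hat\lambda_j-\hat\lambda_{j+1})P_j\Big\rangle
\leqslant2\hat\lambda_{k+1}\max_j|\langle M,P_j\rangle| .
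\]
Here $\hat\lambda_{k+1}\leqslant\tr\hat\Sigma/(\delta d)\leqslant C$. Hence $|\langle M,P_j\rangle|\geqslant cd$ for some $j$. The matrix $M$ has zero diagonal and $\|M\|_F^2\leqslant2Dd$. It follows that $j<d$ and $\|P_j-\Pi_I\|_F^2\geqslant cd$ for every $I$. Theorem~\ref{thm:split} gives
\begin{equation}\label{eq:volume}
S_{p_\ell}(E_j,F_j)\geqslant2c_3d\qquad(\ell=1,2).
\end{equation}
With \eqref{eq:rank}, this proves the lower bound in (a).

\medskip\noindent\textbf{Step 4.} For the upper bound, let $Q$ be any orthogonal matrix and $\psi(x)=\sqrt{p_\ell(Qx)}$. Let $\psi_\alpha$ be its coefficients in the product basis of Hermite functions. Then
\[
\sum_\alpha(2|\alpha|+d)\psi_\alpha^2=\int\big(|\nabla\psi|^2+|x|^2\psi^2\big)=\E_{p_\ell}\Big[\frac\ell4\tr\nabla^2V+|x|^2\Big]\leqslant Cd .
\]
Truncation at total degree $n=\lceil Cd/\eps^2\rceil$ has $L_2$ error at most $\eps/4$. It leaves $\binom{n+d}d\leqslant(C/\eps^2)^d$ terms of rank one. For $\ell=2$ we rescale, and for $\ell=1$ we square as in the proof of Theorem~\ref{thm:width}.

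\medskip\noindent\textbf{Step 5.} We prove (b). For a random vector $X'$, write $\mathcal I_j(X')=\mathcal I(P_jX';X'-P_jX')$. By \eqref{eq:volume} and Lemma~\ref{lem:rank}(a), $\mathcal I_j(X)\geqslant c_3d$. Let $r$ be the rank of the tensor train in (b). Then $\mathcal I_j(\tilde X)\leqslant\log r$. This follows from Lemma~\ref{lem:rank}(b) if $j<d'$, and from independence otherwise.

Suppose there is a coupling with $\E|X-\tilde X|^2\leqslant\delta_1^2d$. Add $s\zeta$ to both vectors, where $s>0$ and $\zeta$ is an independent standard Gaussian vector. The two orthogonal components of $\zeta$ are independent, so $\mathcal I_j(\tilde X+s\zeta)\leqslant\log r$ by data processing. By de Bruijn's identity and the monotonicity of Fisher information,
\[
\mathcal H(X+s\zeta)-\mathcal H(X)\leqslant\tfrac12s^2\,\E|\nabla V(X)|^2=\tfrac12s^2\,\E\tr\nabla^2V(X)\leqslant Cs^2d .
\]
The entropies of the two components can only increase, so $\mathcal I_j(X+s\zeta)\geqslant(c_3-Cs^2)d$. Apply Lemma~\ref{lem:smooth} to the three entropies that make up $\mathcal I_j$. This gives
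\[
\log r\geqslant\Big(c_3-Cs^2-\frac{3\delta_1}s-\frac{3\delta_1^2}{2s^2}\Big)d .
\]
Choose the constants $s$ and then $\delta_1$ so small that the right side exceeds $c_3d/2$. Then $r\leqslant e^{c_3d/2}$ forces $\mathcal W_2^2(\tilde p,p^*)\geqslant\delta_1^2d$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:GL}}
\begin{proof}
An initial segment of the lexicographic order cuts at most one edge if $D=1$, and at most $m+1$ edges if $D=2$. The upper bounds follow from Step~2 of the proof of Theorem~\ref{thm:width}, which uses only this bound on the number of edges.

Let $D=2$. A tensor train, or any binary tree with $d$ leaves, has a bond with $k\in[d/3,2d/3]$ variables on one side. Let $S$ be the entropy of the corresponding splitting for $p_\ell$. The set $I$ from Theorem~\ref{thm:split} satisfies $\big||I|-k\big|\leqslant\|P-\Pi_I\|_F^2\leqslant CS$. So either $S\geqslant cd$ or $d/4\leqslant|I|\leqslant3d/4$.

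In the second case at least $m/4$ edges leave $I$. Indeed, if one row lies inside $I$ and another lies inside $I^c$, then every column is cut. Otherwise one of $I,I^c$ contains no whole row, and each of the at least $m/4$ rows that it meets is cut. Thus $S\geqslant cm$ in both cases, and Lemma~\ref{lem:rank}(c) applies.
\end{proof}

\section{Useful results for the proof of main theorems}\label{app:useful}
\subsection{Rank and entropy}
\begin{lemma}\label{lem:rank}
Let $\R^d=E\oplus F$, and let $\tilde p(y+z)=\sum_{k=1}^rf_k(y)g_k(z)$ with measurable real factors.
\begin{enumerate}
\item[(a)] For probability densities $p$ on $\R^d$, $f$ on $E$ and $g$ on $F$, we have $\int\sqrt{p\,(f\otimes g)}\leqslant e^{-S_p(E,F)/4}$. Both $\KL(p\|f\otimes g)$ and $\KL(f\otimes g\|p)$ are at least $S_p(E,F)/2$.
\item[(b)] If $\tilde p$ is integrable, then $|\tilde p|\leqslant r\|\tilde p\|_{L_1}\,f\otimes g$ almost everywhere, for some probability densities $f,g$. If $\tilde p$ is a probability density, its two components have mutual information at most $\log r$.
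\item[(c)] If $\|p^*-\tilde p\|_{L_\ell}\leqslant\eps\|p^*\|_{L_\ell}$ with $\eps<1$, then $r\geqslant\frac12(1-\eps)^2e^{S_{p_\ell}(E,F)/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The integral is at most $\sigma_1\leqslant(\sum_j\sigma_j^4)^{1/4}$. By Jensen's inequality, each relative entropy is at least $-2$ times the logarithm of this integral.

(b) We may assume $\tilde p\ne0$. Almost all sections $\tilde p(y+\cdot)$ lie in $\operatorname{span}\{g_k\}\cap L_1(F)$, a space of dimension at most $r$. By Auerbach's lemma, this space has a basis of unit vectors $h_k$ whose coordinate functionals have norm one. Hence
\[
|\tilde p(y+z)|\leqslant\|\tilde p(y+\cdot)\|_{L_1}\sum_k|h_k(z)| ,
\]
and we normalize the two factors. If $\tilde p$ is a probability density, the mutual information is at most $\KL(\tilde p\|f\otimes g)\leqslant\log r$.

(c) For $\ell=1$ we have $\|\tilde p\|_{L_1}\leqslant2$. Parts (a) and (b) give
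\[
1-\eps\leqslant\int\min(p^*,|\tilde p|)\leqslant\int\sqrt{p^*|\tilde p|}\leqslant\sqrt{2r}\,e^{-S_{p_1}(E,F)/4}.
\]
For $\ell=2$, let $\sigma_j$ be the singular values of $\sqrt{p_2}=p^*/\|p^*\|_{L_2}$. The Schmidt--Eckart--Young theorem and Cauchy--Schwarz give $1-\eps^2\leqslant\sum_{j\leqslant r}\sigma_j^2\leqslant\sqrt r\,e^{-S_{p_2}(E,F)/2}$, which is stronger than the claim.
\end{proof}

The next lemma is a form of the continuity estimate of \citet{PW}.

\begin{lemma}\label{lem:smooth}
Let $X_1,X_2$ be square-integrable random vectors in $\R^k$, with $k\leqslant d$ and $\E|X_1-X_2|^2\leqslant\delta^2d$. Let $\zeta$ be an independent standard Gaussian vector and $s>0$. Then
\[
|\mathcal H(X_1+s\zeta)-\mathcal H(X_2+s\zeta)|\leqslant\Big(\frac\delta s+\frac{\delta^2}{2s^2}\Big)d .
\]
\end{lemma}
\begin{proof}
Let $e^{-\varphi}$ be the density of $Y=X_2+s\zeta$. Then $\nabla\varphi(Y)=\E[\zeta\mid Y]/s$ and $\nabla^2\varphi(Y)=s^{-2}(\Id-\operatorname{Cov}(\zeta\mid Y))$. Thus $\E|\nabla\varphi(Y)|^2\leqslant d/s^2$ and $\nabla^2\varphi\preceq s^{-2}\Id$. Gibbs' inequality and Taylor's formula give
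\[
\mathcal H(X_1+s\zeta)\leqslant\E\varphi(X_1+s\zeta)\leqslant\mathcal H(Y)+\E[\nabla\varphi(Y)\cdot(X_1-X_2)]+\frac{\delta^2d}{2s^2}.
\]
Apply Cauchy--Schwarz, and then exchange $X_1$ and $X_2$.
\end{proof}

\subsection{Moments and integration by parts}
Part (a) of the following lemma is a superstability estimate of the type proved by \citet{Ruelle}.

\begin{lemma}\label{lem:moment}
Suppose Assumption~\ref{as:model} holds. Let $I\subset[d]$ and $\eta=\kappa/(4J)$.
\begin{enumerate}
\item[(a)] $\log\E_{p^*}\exp\big(\frac\kappa{16}\sum_{i\in I}|x_i|^q\big)\leqslant C|I|$.
\item[(b)] If $\Gamma=\sum_{i\in I,j\notin I}A_{ij}x_ix_j$ has at most $w$ nonzero terms, then $\log\E_{p^*}e^{\Gamma+(1+\eta)|\Gamma|}\leqslant Cw$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be the exponent in either part, and put $V_t=V-tf$ for $t\in[0,1]$. In (a), the tilt lowers $x_i\partial_iV$ by at most $\frac\kappa4|x_i|^q$. In (b), it multiplies the crossing couplings in $\nabla V$ by $1-t-t(1+\eta)\operatorname{sign}\Gamma$, which has modulus at most $1+\eta$. We also have $\eta Js^2+J|s|\leqslant\frac\kappa2|s|^q+C$. In both cases, therefore, almost everywhere,
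\begin{equation}\label{eq:drift}
x_i\partial_iV_t\geqslant(1+\eta)\Big(Jx_i^2-\sum_j|A_{ij}||x_ix_j|\Big)+\frac\kappa4|x_i|^q-C .
\end{equation}
The sum over $i$ of the bracketed terms is nonnegative. Hence $e^{-V_t}$ has Gaussian tails. Let $\E_t$ denote expectation under its normalization. Integration by parts gives $\E_t[x_i\partial_iV_t]=1$.

For an index $i$ that maximizes $\E_tx_i^2$, the bracketed term in \eqref{eq:drift} has nonnegative expectation. So $\E_t|x_i|^q\leqslant C$ for this index, and $\max_j\E_tx_j^2\leqslant C$. Using \eqref{eq:drift} again gives $\E_t|x_i|^q\leqslant C$ for every $i$. Both claims now follow from $\log\E_{p^*}e^f=\int_0^1\E_tf\,\dd t$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $e^{-W}$ be a probability density with Gaussian tails on a Euclidean space, with $W\in C^2$, and let $\Phi$ be a $C^1$ vector field. Suppose that $\nabla W$, $\nabla^2W$, $\Phi$ and its Jacobian $\nabla\Phi$ grow at most polynomially. Then $g=\Phi\cdot\nabla W-\dv\Phi$ satisfies
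\[
\E g^2=\E\,\Phi^T\nabla^2W\,\Phi+\E\tr\big((\nabla\Phi)^2\big)\leqslant\E\,\Phi^T\nabla^2W\,\Phi+\E\|\nabla\Phi\|_F^2 .
\]
\end{lemma}
\begin{proof}
This is the standard identity for the divergence operator. By mollification and dominated convergence, we may assume that $\Phi$ is smooth, with derivatives of polynomial growth. Put $\Psi=(\nabla\Phi)\Phi$. Integration by parts gives
\[
\E g^2=\E[\Phi\cdot\nabla g]=\E\big[\Phi^T\nabla^2W\,\Phi+\Psi\cdot\nabla W-\Phi\cdot\nabla\dv\Phi\big].
\]
It remains to note that $\E[\Psi\cdot\nabla W]=\E\dv\Psi=\E\big[\tr((\nabla\Phi)^2)+\Phi\cdot\nabla\dv\Phi\big]$.
\end{proof}

\subsection{From walks to orderings}
The last lemma uses the uncrossing argument of \citet{BS}.

\begin{lemma}\label{lem:monotone}
Let $I_0,\dots,I_n\subset[d]$ satisfy $I_0=\emptyset$, $I_n=[d]$, $|I_k\setminus I_{k-1}|\leqslant1$ and $\cut(I_k)\leqslant s$ for all $k$. Then $\cw(A)\leqslant s$.
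\end{lemma}
\begin{proof}
Among all such sequences of this length, choose one that minimizes $\sum_k\cut(I_k)$ and, subject to that, $\sum_k|I_k|$. Fix $2\leqslant k\leqslant n-1$. Replacing $I_k$ by $I_{k-1}\cup I_k$ preserves the condition on increments. Minimality therefore gives $\cut(I_{k-1}\cup I_k)\geqslant\cut(I_k)$. The cut function is submodular, so $\cut(I_{k-1}\cap I_k)\leqslant\cut(I_{k-1})$.

Replacing $I_{k-1}$ by $I_{k-1}\cap I_k$ also preserves the condition on increments. Minimality now forces $I_{k-1}\subset I_k$. This inclusion is trivial for $k=1$ and $k=n$. After repetitions are deleted, the sets are the initial segments of an ordering of $[d]$.
\end{proof}

\end{document}
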